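\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\LTLfs}{\textrm{LTLf\#}}
\newcommand{\PPLTLs}{\textrm{PPLTL\#}}
\newcommand{\Bnd}{\mathsf{Bnd}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\go}{\mathit{go}}
\newcommand{\body}{\mathit{body}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\code}{\mathrm{code}}

\title{LTLf\# and PPLTL\#: Extending LTLf+ and PPLTL+ Synthesis\\ to Boundedness and Unmixed Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminof, De Giacomo, Rubin and Vardi proved that reactive synthesis is 2EXPTIME-complete for LTLf+ and EXPTIME-complete for PPLTL+, two logics with the expressive power of LTL. We extend their theorem beyond the $\omega$-regular properties with no increase in complexity. Our logics, \LTLfs{} and \PPLTLs{}, add two prefix quantifiers, which say that the gaps between the prefixes satisfying a formula are \emph{bounded}, or that they \emph{diverge}. A formula is \emph{unmixed} if all its divergence quantifiers have the same polarity; boundedness and the original quantifiers may be combined freely. Unmixed formulas define properties outside even weak MSO with the unbounding quantifier. We show that synthesis for unmixed formulas is 2EXPTIME-complete for \LTLfs{} and EXPTIME-complete for \PPLTLs{}, by a DFA-based algorithm that determinizes no automaton on infinite traces. Without the polarity restriction, \PPLTLs{} synthesis is NEXPTIME-hard. As a by-product, games on finite graphs with winning conditions given by max-automata are EXPTIME-complete.
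\end{abstract}

\section{Introduction}

\emph{Reactive synthesis} asks for a strategy with which an agent satisfies a temporal specification, whatever its environment does~\cite{PR89}. For LTL, the classical solution passes through the determinization of B\"uchi automata. For the finite-trace logics LTLf and PPLTL, deterministic finite automata (DFAs) are enough~\cite{DV15,DDFR20}.

Aminof, De Giacomo, Rubin and Vardi~\cite{ADRV24} carried this advantage over to infinite traces. Following Manna and Pnueli~\cite{MP90}, their logics LTLf+ and PPLTL+ say that a finite-trace formula holds on all, some, infinitely many, or almost all prefixes, and close these statements under Boolean operations. Both logics are as expressive as LTL. Their main theorem is that synthesis is 2EXPTIME-complete for LTLf+ and EXPTIME-complete for PPLTL+. Later work has refined the algorithms~\cite{HZP25,DHHP26} and translated LTL into LTLf+~\cite{WPDV26}, always within the $\omega$-regular properties.

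These quantifiers do not see how far apart the prefixes are. They cannot say that response times stay bounded, or that an agent backs off by probing ever more rarely, or that the environment's faults become ever sparser. None of these properties is $\omega$-regular. Bounds have been studied in prompt and finitary games~\cite{KPV09,CHH09,FZ14}, for particular shapes of objective. For arbitrary Boolean combinations of boundedness conditions, games are known to be decidable through a logic on infinite trees~\cite{Boj14}, a route that comes with no complexity bound.

\emph{Do the DFA techniques, and the complexity of synthesis, survive when prefix quantifiers can measure gaps?}

We show that they do, under one restriction. We add a quantifier $\Bnd$, for gaps that are bounded, and a quantifier $\Div$, for gaps that tend to infinity, and call the resulting logics \LTLfs{} and \PPLTLs{}. A formula is \emph{unmixed} if $\Div$ occurs in it only positively or only negatively. Nothing is required of $\Bnd$ or of the original quantifiers. Unmixed formulas reach the third level of the Borel hierarchy. They therefore define properties that are neither $\omega$-regular nor definable in WMSO+U, weak monadic second-order logic with the unbounding quantifier (Theorem~\ref{thm:expr}).

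Our main result is that synthesis for unmixed formulas is 2EXPTIME-complete for \LTLfs{} and EXPTIME-complete for \PPLTLs{} (Theorem~\ref{thm:main}). The theorem of~\cite{ADRV24} is the case in which neither new quantifier occurs. The arena is still built from a product of DFAs. Strategies now need infinite memory in general, and the algorithm returns them as finite machines with integer registers.

The proof replaces numbers by claims. In a finite game, each player \emph{vouches} that the counters it wants to keep small are small. A player who vouches forever for a growing counter loses. Since both players may do so at once, a queue decides whom to blame. A finite-memory winning strategy for either player can then be turned into a winning strategy for the same player in the game with numbers.

We prove two further results. First, the restriction cannot be dropped from the EXPTIME bound unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$: synthesis for arbitrary \PPLTLs{} formulas is NEXPTIME-hard (Theorem~\ref{thm:mixed}). Whether the unrestricted problem is decidable is left open. Second, games whose winning condition is given by a max-automaton, the automaton model of WMSO+U, are EXPTIME-complete (Theorem~\ref{thm:max}). We know of no published elementary upper bound for these games.

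\section{Preliminaries}

\paragraph{Traces and finite-trace logics.}
Fix a finite set $AP$ of atoms. A \emph{trace} is a non-empty sequence $\tau=\tau_0\tau_1\cdots$ over $2^{AP}$, and $\tau_{\le t}=\tau_0\cdots\tau_t$. LTLf~\cite{DV13} has the operators next and until, and is evaluated at the first position of a finite trace. PPLTL has the operators $\Y$ (yesterday) and $\Since$ (since), and is evaluated at the last position. We put $\mathit{first}=\neg\Y\true$. A formula $\Phi$ can be converted into an equivalent DFA in time $2^{2^{O(|\Phi|)}}$ for LTLf~\cite{DV15}, and in time $2^{O(|\Phi|)}$ for PPLTL~\cite{DDFR20}.

\paragraph{LTLf+ and PPLTL+.}
An infinite trace satisfies $\forall\Phi$, $\exists\Phi$, $\forall\exists\Phi$ or $\exists\forall\Phi$ if, respectively, all, some, infinitely many, or all but finitely many of its non-empty finite prefixes satisfy $\Phi$. LTLf+ (resp.\ PPLTL+) consists of the Boolean combinations of such formulas with $\Phi$ in LTLf (resp.\ PPLTL).

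\paragraph{Games and synthesis.}
Let $AP$ be partitioned into $X$ and $Y$. At each step the agent chooses a subset of $X$, and then the environment chooses a subset of $Y$. A strategy of the agent \emph{enforces} $\Psi$ if all traces consistent with it satisfy $\Psi$. The \emph{synthesis problem} is to decide whether there is such a strategy and, if so, to return a finite description of one.

\begin{theorem}[\cite{ADRV24}]\label{thm:source}
Synthesis is 2EXPTIME-complete for LTLf+ and EXPTIME-complete for PPLTL+.
\end{theorem}

A \emph{game graph} is a finite directed graph without dead ends, with an initial vertex $v_0$, in which each vertex belongs to the agent or to the environment. The owner of the current vertex picks a successor, and this produces a \emph{play} $v_0v_1\cdots$. A strategy has \emph{finite memory} if a finite-state machine computes it.

\paragraph{Emerson-Lei games.}
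In an \emph{Emerson-Lei game}, each vertex carries a set of labels, and the winner is a function of the set of labels seen infinitely often. Latest appearance records~\cite{GH82} and the parity game algorithm of~\cite{CJKLS17} give the following.

\begin{theorem}\label{thm:EL}
In an Emerson-Lei game with $N$ vertices and $d$ labels, one of the players has a finite-memory winning strategy. Given the table of the function, the winner and such a strategy can be computed in time $N^{O(1)}2^{O(d\log d)}$.
\end{theorem}

\paragraph{Max-automata.}
A \emph{max-automaton} is a deterministic finite automaton on infinite words with counters. Each transition executes a sequence of operations $c:=c+1$, $c:=0$ and $c:=\max(d,e)$. The acceptance condition is a Boolean formula over statements ``the values of $c$ at the ends of transitions are bounded''. Max-automata recognize exactly the languages definable in WMSO+U~\cite{Boj11}.

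\section{\LTLfs{} and \PPLTLs{}}

\paragraph{Syntax.}
The formulas of \LTLfs{} (resp.\ \PPLTLs{}) are
\[
\Psi ::= \forall\Phi \mid \exists\Phi \mid \forall\exists\Phi \mid \exists\forall\Phi \mid \Bnd(\Phi,\Phi') \mid \Div(\Phi,\Phi') \mid \Psi\lor\Psi \mid \Psi\land\Psi \mid \neg\Psi,
\]
where $\Phi,\Phi'$ are in LTLf (resp.\ PPLTL). An occurrence of a quantifier is \emph{positive} if it is under an even number of negations, and \emph{negative} otherwise.

\begin{definition}
A formula is \emph{unmixed} if its occurrences of $\Div$ are all positive or all negative.
\end{definition}

Unmixed formulas are closed under negation, and they include all formulas without $\Div$.

\paragraph{Semantics.}
Given an infinite trace $\tau$, count the prefixes satisfying $\Phi'$ since the last one satisfying $\Phi$. That is, let $n_0=0$ and
\[
n_{t+1}=\begin{cases}
0 & \text{if } \tau_{\le t}\models\Phi,\\
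n_t+1 & \text{if } \tau_{\le t}\models\neg\Phi\land\Phi',\\
n_t & \text{otherwise.}
\end{cases}
\]
Then:
\begin{itemize}
\item $\tau\models\Bnd(\Phi,\Phi')$ iff $\sup_t n_t<\infty$;
\item $\tau\models\Div(\Phi,\Phi')$ iff, for every $N$, only finitely many $t$ have both $\tau_{\le t}\models\Phi$ and $n_t\le N$.
\end{itemize}
The bound in $\Bnd$ may depend on the trace. The formula $\Div(\Phi,\Phi')$ holds vacuously if only finitely many prefixes satisfy $\Phi$. Note that
\begin{equation}\label{eq:old}
\exists\forall\Phi\equiv\Bnd(\false,\neg\Phi),\qquad \forall\exists\Phi\equiv\neg\Bnd(\false,\Phi).
\end{equation}

\paragraph{Applications.}
We give examples in \PPLTLs{}. The formula $\mathit{idle}=\neg(\neg g\Since(r\land\neg g))$ says that no request $r$ is waiting for a grant $g$. So $\Bnd(\mathit{idle},\true)$ says that response times are bounded, and $\Bnd(\mathit{idle},\mathit{pay})$ says that the number of paid actions per response is bounded. Bounded response under a finitarily fair scheduler is $\Bnd(\mathit{sched},\true)\to\Bnd(\mathit{idle},\true)$. Back-off is $\forall\exists\,\mathit{probe}\land\Div(\mathit{probe},\true)$. The formula $\Div(\mathit{fault},\true)\to\Bnd(\mathit{idle},\true)$ asks for bounded response provided that faults become ever sparser. All of these are unmixed.

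\subsection{Expressive Power}

\begin{theorem}\label{thm:expr}
In both logics, some formula without $\Div$ defines a property that is not $\omega$-regular. Some unmixed formula defines a property that is definable neither without $\Div$ nor in WMSO+U.
\end{theorem}

\begin{proof}
Let $\Phi$ say that the last letter contains $p$. The formula $\forall\exists\Phi\land\neg\Bnd(\Phi,\true)$ is satisfiable but has no ultimately periodic model, so it is not $\omega$-regular.

Boundedness of a counter is a $\mathbf{\Sigma}^0_2$ condition. Hence max-automata and formulas without $\Div$ define Boolean combinations of $\mathbf{\Sigma}^0_2$ sets, which lie in $\mathbf{\Sigma}^0_3$. The set $\{f\in\mathbb{N}^{\mathbb{N}}:\lim f=\infty\}$ is $\mathbf{\Pi}^0_3$-complete~\cite[\S23.A]{Kec95}. The continuous map $f\mapsto\emptyset^{f(0)}\{p\}\emptyset^{f(1)}\{p\}\cdots$ reduces it to $\Div(\Phi,\true)$, which is therefore not in $\mathbf{\Sigma}^0_3$.
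\end{proof}

\section{Reactive Synthesis}

We solve synthesis for an unmixed formula $\Psi$ in four steps. The first two produce a game with counters, the third removes the counters, and the fourth solves the resulting finite game. We define games with counters generally enough to cover max-automata too.

\paragraph{Counter games.}
A \emph{gauge} $a$ on a game graph with vertex set $V$ consists of a finite set $C_a$ of counters, an output counter $o_a\in C_a$, a set $R_a\subseteq V$, and a set of \emph{arcs} $M_a(v)\subseteq C_a\times\{0,1\}\times C_a$ for each $v\in V$. Along a play, the counters take the values $x^a_0(c)=0$ and
\begin{equation}\label{eq:values}
x^a_{t+1}(d)=\max\bigl(\{0\}\cup\{x^a_t(c)+w:(c,w,d)\in M_a(v_t)\}\bigr).
\end{equation}
If $v_t\in R_a$, the gauge is \emph{read} at time $t$, and its \emph{reading} is $x^a_t(o_a)$. There are two kinds of gauge.
\begin{itemize}
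\item A \emph{sup-gauge} \emph{succeeds} if its readings are bounded.
\item An \emph{inf-gauge} \emph{succeeds} if, for some $N$, it has a reading at most $N$ at infinitely many times. We require that it is reset when read, i.e., $M_a(v)=\emptyset$ for $v\in R_a$.
\end{itemize}

\begin{definition}
A \emph{counter game} consists of a game graph, finitely many gauges, and a Boolean formula $\beta$ over the gauges in which each gauge occurs only positively or only negatively. The agent \emph{owns} the positive gauges and the environment owns the negative ones. The agent wins a play iff the set of gauges that succeed satisfies $\beta$. The game is \emph{unmixed} if all inf-gauges have the same owner.
\end{definition}

Thus the success of a gauge never harms its owner.

\paragraph{Step 1.}
Convert the finite-trace formulas of $\Psi$ into DFAs. The formula $\forall\Phi$ is $\exists\forall$ applied to the finite-trace property ``every non-empty prefix satisfies $\Phi$''. Likewise, $\exists\Phi$ is $\forall\exists$ applied to ``some non-empty prefix satisfies $\Phi$''. DFAs for these properties are obtained by adding a sink. By~\eqref{eq:old}, we may now assume that the only quantifiers are $\Bnd$ and $\Div$, with arguments given by DFAs.

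Let $(Q,\iota,\delta)$ be the product of all these DFAs, where we arrange that $\iota$ has no incoming transition. Form the game graph with agent vertices $q\in Q$, environment vertices $(q,x)$ for $x\subseteq X$, initial vertex $\iota$, and edges $q\to(q,x)\to\delta(q,x\cup y)$ for $y\subseteq Y$.

\paragraph{Step 2.}
Give each occurrence of $\Bnd(\Phi,\Phi')$ or $\Div(\Phi,\Phi')$ its own gauge, with one counter $c$. At a vertex $q\in Q\setminus\{\iota\}$ there is no arc if the DFA for $\Phi$ accepts, and there is the arc $(c,1,c)$ if it rejects and the DFA for $\Phi'$ accepts. At all other vertices there is the arc $(c,0,c)$. For $\Bnd$, take a sup-gauge that is read everywhere. For $\Div$, take an inf-gauge that is read at the vertices without an arc. Obtain $\beta$ from $\Psi$ by replacing each occurrence of $\Bnd$ by its gauge, and each occurrence of $\Div$ by the negation of its gauge.

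\begin{proposition}\label{prop:counter}
This counter game is unmixed. A winning strategy of the agent yields a strategy that enforces $\Psi$. If the environment has a winning strategy, then no strategy enforces $\Psi$.
\end{proposition}

\begin{proof}
All occurrences of $\Div$ have the same polarity, so all inf-gauges have the same owner. In the play induced by a trace $\tau$, the counter has value $n_t$ at the vertex reached after $\tau_{\le t}$. Hence the agent wins this play iff $\tau\models\Psi$. Either player can follow a strategy for the graph by choosing valuations that realize the prescribed edges.
\end{proof}

\paragraph{Step 3.}
We turn an unmixed counter game into its \emph{vouching game}. Let $A$ be the set of sup-gauges, $k=|A|$, and let $L$ be the set of inf-gauges. The \emph{accounts} are the elements of $A$ and the pairs $(j,\ell)$ with $0\le j\le k$ and $\ell\in L$. An account $s$ inherits its owner, and $C_s$, $M_s$ and $x^s_t$, from its gauge.

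A \emph{position} $(v,\pi,K)$ consists of a vertex $v$, an ordering $\pi$ of $A$ called the \emph{queue}, and a set $K^s\subseteq C_s$ of \emph{vouched} counters for each account $s$. The places of the queue are numbered $1,\dots,k$ from the front. Initially $v=v_0$, the queue is arbitrary, and all counters are vouched. Round $t$ leads from $(v_t,\pi_t,K_t)$ to the next position as follows.
\begin{enumerate}
\item[(V1)] A sup-gauge $a$ is \emph{hit} if $v_t\in R_a$ and $o_a\notin K^a_t$. The gauges that are hit move to the back of the queue. The order among the hit gauges, and among the others, is kept.
\item[(V2)] First the agent and then the environment choose $K^s_{t+1}$ for the accounts $s$ that they own. If $s$ is a sup-gauge that is hit, then $K^s_{t+1}=C_s$. Otherwise any set may be chosen such that
\[
d\in K^s_{t+1}\ \text{ and }\ (c,w,d)\in M_s(v_t)\quad\text{imply}\quad c\in K^s_t.
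\]
\item[(V3)] The owner of $v_t$ chooses a successor $v_{t+1}$.
\end{enumerate}

Consider a play, and call a sup-gauge \emph{settled} if it is hit only finitely often. Let $r$ be the number of settled sup-gauges. After the last hit of a settled gauge, every other sup-gauge is hit again and then stays behind all the settled ones. So from some time on, places $1,\dots,r$ hold the settled gauges in a fixed order $a_1,\dots,a_r$. After that time, if $r<k$, the gauge in place $r+1$ stays there until it is hit. Hence hits in place $r+1$ occur infinitely often.

The \emph{settled accounts} are $a_1,\dots,a_r$ and the pairs $(j,\ell)$ with $j\le r$. Order them by
\begin{equation}\label{eq:order}
(0,\cdot)<a_1<(1,\cdot)<a_2<\dots<a_r<(r,\cdot),
\end{equation}
breaking ties by a fixed order on $L$.

A \emph{thread} of an account $s$ is a sequence of arcs $(c_t,w_t,c_{t+1})\in M_s(v_t)$, over an interval of times, in which $c_u\in K^s_u$ for every counter $c_u$ of the sequence. Its \emph{weight} is the sum of the $w_t$. The account \emph{overflows} if it has a thread of infinite weight. The winner of the play is decided as follows.
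\begin{enumerate}
\item[(W1)] If some settled account overflows, the owner of the least such account loses.
\item[(W2)] Otherwise the agent wins iff $\beta$ is satisfied by
\[
Z=\{a_1,\dots,a_r\}\cup\{\ell\in L: v_t\in R_\ell\text{ and }o_\ell\in K^{(r,\ell)}_t\text{ for infinitely many }t\}.
\]
\end{enumerate}

Intuitively, each account stands for a bound that its owner has in mind, and a hit forces the owner to choose a new one. A bound may depend on those that precede it in~\eqref{eq:order}, but not on those that follow. An inf-gauge needs a bound that may depend on all settled sup-gauges and on no others. As $r$ is not known in advance, it gets one account for each possible value of $r$.

The next proposition is the core of the paper. It and Proposition~\ref{prop:finite} are proved in the supplement.

\begin{proposition}\label{prop:transfer}
If a player has a finite-memory winning strategy $\sigma$ in the vouching game of an unmixed counter game, then the same player wins the counter game. A winning strategy is obtained by running $\sigma$ together with polynomially many integer registers, in the number of gauges and counters. The registers are updated by increments, resets, maxima and comparisons, and their values are at most $t$ after $t$ rounds.
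\end{proposition}

\paragraph{Step 4.}
Solve the vouching game as an Emerson-Lei game.

\begin{proposition}\label{prop:finite}
Consider a counter game with $n$ vertices and $g$ gauges, each with at most $m$ counters. One player has a finite-memory winning strategy in its vouching game, and this player and strategy can be computed in time $(n|\beta|)^{O(1)}2^{(gm)^{O(1)}}$. If $m=1$, the time is $(n|\beta|)^{O(1)}2^{O(g^2\log g)}$, and no automaton on infinite words is determinized.
\end{proposition}

This completes the algorithm. Propositions~\ref{prop:transfer} and~\ref{prop:finite} together give the following.

\begin{theorem}\label{thm:games}
Unmixed counter games are determined. The winner and a winning strategy can be computed within the time bounds of Proposition~\ref{prop:finite}, which are polynomial in the size of the graph.
\end{theorem}

\begin{theorem}\label{thm:main}
Synthesis for unmixed formulas is 2EXPTIME-complete for \LTLfs{} and EXPTIME-complete for \PPLTLs{}. The strategy returned is a finite-state machine with polynomially many integer registers, each of $O(\log t)$ bits after $t$ steps. If $\Bnd$ occurs only positively and $\Div$ only negatively, no registers are needed.
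\end{theorem}

\begin{proof}
The graph of Step~1 has $2^{2^{O(|\Psi|)}}$ vertices for \LTLfs{} and $2^{O(|\Psi|)}$ vertices for \PPLTLs{}. Step~2 gives at most $|\Psi|$ gauges, each with one counter. By Proposition~\ref{prop:counter} and Theorem~\ref{thm:games}, the algorithm is correct and runs in time $2^{2^{O(|\Psi|)}}$ and $2^{O(|\Psi|^2\log|\Psi|)}$, respectively. The lower bounds are those of Theorem~\ref{thm:source}.

Under the last hypothesis, every gauge of the environment comes from one of the four original quantifiers. By~\eqref{eq:old}, it is a sup-gauge with one counter that is never reset. Remark~\ref{rem:finite} in the supplement shows that the registers can then be removed.
\end{proof}

\begin{remark}
Registers cannot be avoided in general. If the agent controls $p$, it can enforce the \PPLTLs{} formula $\forall\exists p\land\neg\Bnd(p,\true)$. A finite-memory strategy cannot, because against a constant environment it produces an ultimately periodic trace.
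\end{remark}

\subsection{Games with Max-Automata}

Gauges with several counters can simulate the operation $\max$. Theorem~\ref{thm:games} therefore applies to max-automata, and the resulting bound is optimal (see the supplement for the proof).

\begin{theorem}\label{thm:max}
Given a game graph and a max-automaton that accepts the plays won by the agent, deciding whether the agent has a winning strategy is EXPTIME-complete. Hardness holds already for acceptance conditions that ask for one counter to be bounded.
\end{theorem}

\section{Mixed Formulas}

The proof of Proposition~\ref{prop:transfer} uses the polarity restriction once, to ensure that the greatest accounts $(r,\cdot)$ all have the same owner. For \PPLTLs{}, the restriction marks a change in complexity, unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$.

\begin{theorem}\label{thm:mixed}
Synthesis for arbitrary \PPLTLs{} formulas is NEXPTIME-hard, already over three atoms.
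\end{theorem}

The proof, in the supplement, is a reduction from succinct 3SAT. By choosing the lengths of gaps, the agent can single out one of exponentially many literals, using polynomially many occurrences of $\Div$. With occurrences of both polarities, the formula can test whether the environment has singled out the same literal.

\section{Related Work}

Steps~1 and~2 follow the DFA product of~\cite{ADRV24}. Counters that must stay bounded or tend to infinity are the B- and S-counters of Boja\'nczyk and Colcombet~\cite{BC06}; see also the min-automata of~\cite{BT09}.

The closest result on games is Boja\'nczyk's~\cite{Boj14}. He shows that games with WMSO+U conditions are decidable, by reduction to satisfiability of a logic on infinite trees. Zimmermann~\cite{Zim15} applies this to delay games. Decidability for our formulas without $\Div$ follows from~\cite{Boj14}, and our contribution for them is the optimal complexity and the explicit strategies. Divergence lies outside WMSO+U. Boja\'nczyk remarks that emptiness of his tree automata stays decidable with a $\liminf$ condition, but gives no complexity bound, and we do not use that remark.

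Letting a player announce that a quantity has become large, and extracting a bound by pumping a finite-memory strategy, is a known idea. It underlies the alternating-color technique for Prompt-LTL~\cite{KPV09}, the solution of games with costs~\cite{FZ14}, and the game approach to star height~\cite{Boj15}. Finitary games are solved in~\cite{CHH09}. Assume-guarantee synthesis for Prompt-LTL~\cite{FMMV20} relates one bound of the environment to one bound of the agent, both uniform over traces.

Our queue is a latest appearance record~\cite{GH82}. Detecting unboundedness through new maxima appears in the determinacy proof of~\cite{Zim15}. To our knowledge, what is new in the vouching game is that both players announce, that the record settles their conflicts, and that divergence is tracked once for each place of the record. The clause game behind Theorem~\ref{thm:mixed} is adapted from the NP-hardness proof for Rabin conditions~\cite{EJ88}.

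\section{Conclusion}

The synthesis theorem for LTLf+ and PPLTL+ extends, with the same complexity, to arbitrary Boolean combinations with boundedness and to divergence of one polarity. The algorithm needs only DFAs for the finite-trace formulas, so other finite-trace logics can be substituted.

Two questions remain. We do not know whether synthesis is decidable when $\Div$ has both polarities, as in ``if faults become sparse, then failures become sparse''. Also, Theorem~\ref{thm:mixed} does not rule out that mixed \LTLfs{} synthesis is still in 2EXPTIME.

\appendix

\section{Supplement to ``Reactive Synthesis''}

\subsection{Proof of Proposition~\ref{prop:transfer}}

Let $P$ be the player who wins the vouching game with $\sigma$, and call the other player the \emph{opponent}. The argument is the same whichever player $P$ is.

\paragraph{The strategy.}
In the counter game, $P$ simulates a play of the vouching game through the same vertices, and makes its own choices according to $\sigma$. It must supply the opponent's choices in (V2). To do so it keeps a threshold $\theta^s_t$ for each account $s$ of the opponent, with $\theta^s_0=0$, and lets the opponent choose
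\begin{equation}\label{eq:sim}
K^s_t=\{c\in C_s: x^s_t(c)\le\theta^s_t\}.
\end{equation}
For $j<k$, let $h_j(t)$ be the number of rounds $u\le t$ in which the gauge in place $j+1$ of $\pi_u$ is hit. Let $h_k(t)=t+1$. Thresholds change only in two cases.
\begin{itemize}
\item If the sup-gauge $a$ is hit in round $t$, then $\theta^a_{t+1}=\max\bigl(\theta^a_t+1,\ \max_c x^a_{t+1}(c)\bigr)$.
\item If the inf-gauge $\ell$ is read at time $t$, then $\theta^{(j,\ell)}_{t+1}=h_j(t)$ for every $j$.
\end{itemize}
All these numbers are known when (V2) is played, since $x_{t+1}$ depends only on $x_t$ and $v_t$. Storing the counter values, the thresholds and the $h_j$ gives registers as described in the proposition.

The choices~\eqref{eq:sim} are legal. At time $0$ they vouch for all counters. After a hit, the new threshold is at least every value, so again all counters are vouched. When an inf-gauge is read it has no arcs, so every choice is allowed. In the remaining case the threshold is unchanged. If then $d\in K^s_{t+1}$ and $(c,w,d)\in M_s(v_t)$, we have $x^s_t(c)\le x^s_{t+1}(d)\le\theta^s_t$, so $c\in K^s_t$.

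Fix a play of the counter game that follows this strategy, and let $\rho$ be the simulated play. It is consistent with $\sigma$, so $P$ wins $\rho$. Let $r$ and $a_1,\dots,a_r$ be as in Step~3. By the discussion there,
\begin{equation}\label{eq:h}
h_j\text{ is bounded for }j<r,\qquad\text{and}\qquad h_r(t)\to\infty.
\end{equation}
Call an account $s$ \emph{bounded} if the set $\{x^s_t(c):t\ge0,\ c\in K^s_t\}$ is bounded. By~\eqref{eq:values}, the value along a thread increases by at least the weight of each arc. So a bounded account does not overflow.

\begin{claim}\label{cl:opp}
Every settled account of the opponent is bounded, except possibly those of the form $(r,\ell)$. No settled account of the opponent overflows.
\end{claim}

\begin{proof}
The threshold of a settled sup-gauge changes finitely often. The threshold of $(j,\ell)$ with $j<r$ is bounded by~\eqref{eq:h}. So these accounts are bounded by~\eqref{eq:sim}, and they do not overflow.

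Consider $(r,\ell)$. If $\ell$ is read finitely often, the threshold changes finitely often, and the account is bounded. Otherwise infinitely many rounds have no arcs for $\ell$, so all its threads are finite.
\end{proof}

\begin{claim}\label{cl:own}
Every settled account of $P$ is bounded.
\end{claim}

\begin{proof}
Let $s$ be such an account. Let $O$ be the set of the opponent's settled accounts that are less than $s$. No account $(r,\ell)$ is in $O$. Indeed, by~\eqref{eq:order} only accounts $(r,\ell')$ are greater than $(r,\ell)$, and these have the same owner as $(r,\ell)$ because the game is unmixed. By Claim~\ref{cl:opp}, all accounts in $O$ are therefore bounded.

Choose $t_0$ such that, from round $t_0$ on, the gauges $a_1,\dots,a_r$ occupy places $1,\dots,r$ and are not hit. The \emph{snapshot} at a time $t\ge t_0$ consists of
\begin{itemize}
\item the position $(v_t,\pi_t,K_t)$,
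\item the memory state of $\sigma$ at the start of round $t$, and
\item the values $x^{s'}_t(c)$ for all $s'\in O$ and $c\in K^{s'}_t$.
\end{itemize}
Only finitely many snapshots occur, say $N$. Let $b=\max_c x^s_{t_0}(c)$.

Suppose that $s$ is not bounded. Then $x^s_T(c)>b+N|C_s|$ for some $T\ge t_0$ and $c\in K^s_T$. Starting from $c$ at time $T$, follow backwards arcs that attain the maximum in~\eqref{eq:values}, until reaching time $t_0$ or the value $0$. As $s$ is not hit in these rounds, (V2) implies that every counter on the way is vouched. We obtain a thread within $[t_0,T]$ of weight greater than $N|C_s|$. Among the times at which it takes an arc of weight $1$, there are two, $t<t'$, with the same snapshot and the same counter $c_t=c_{t'}$.

Let $\rho'$ be the play of the vouching game that follows $\rho$ up to time $t$ and then repeats rounds $t,\dots,t'-1$ forever. The position and the memory state agree at $t$ and $t'$, so $\rho'$ is legal and consistent with $\sigma$. It has three further properties.
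\begin{enumerate}
\item In $\rho'$, the gauges $a_1,\dots,a_r$ are not hit after time $t$ and keep their places. So the settled accounts of $\rho$ are settled in $\rho'$. They have the same order there, and they precede all other settled accounts of $\rho'$.
\item The account $s$ overflows in $\rho'$: repeat the part of the thread between $t$ and $t'$.
\item No $s'\in O$ overflows in $\rho'$. To see this, label each vouched counter of $s'$, in each copy of the loop, by its value at the corresponding time in $[t,t']$ of $\rho$. Where two copies meet the labels agree, because the snapshots at $t$ and $t'$ are equal. The labels are bounded, and along a thread they increase by at least the weight of each arc. So every thread has finite weight.
\end{enumerate}
Hence the least settled account that overflows in $\rho'$ is at most $s$ and is not in $O$. It belongs to $P$, who loses $\rho'$ by (W1). This contradicts the choice of $\sigma$.
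\end{proof}

By the two claims, no settled account overflows in $\rho$. So $P$ wins $\rho$ by (W2), with some set $Z$. We compare $Z$ with the set of gauges that succeed in the counter game.

\emph{Every gauge of $P$ in $Z$ succeeds.} If it is a sup-gauge, then its output counter is vouched at every reading after its last hit. Its readings are thus bounded, by Claim~\ref{cl:own}. If it is an inf-gauge $\ell$, then at infinitely many readings its output counter is vouched in the account $(r,\ell)$. That account is bounded by Claim~\ref{cl:own}.

\emph{No gauge of the opponent outside $Z$ succeeds.} If it is a sup-gauge, then it is hit infinitely often. At the $i$-th hit its reading exceeds its threshold, which is at least $i-1$. So its readings are unbounded. Now let it be an inf-gauge $\ell$. If $\ell$ is read finitely often, it does not succeed. Otherwise $\theta^{(r,\ell)}_t\to\infty$ by~\eqref{eq:h}. As $\ell\notin Z$, equation~\eqref{eq:sim} shows that all but finitely many readings exceed this threshold. So the readings tend to infinity, and $\ell$ does not succeed.

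The set of successful gauges is therefore obtained from $Z$ by adding gauges of $P$ and removing gauges of the opponent. Neither change harms $P$, so $P$ wins the play of the counter game. \qed

\begin{remark}\label{rem:finite}
Suppose that every gauge of the opponent is a sup-gauge with one counter and with an arc at every vertex. Its value never decreases. At a hit in round $t$ we have $x_{t+1}\ge x_t>\theta_t$, so $\theta_{t+1}=x_{t+1}$. Also $\theta_0=x_0$. Hence~\eqref{eq:sim} vouches for the counter iff it has not been incremented after the round of the last hit (or since the start, if there was no hit). One bit records this, so the strategy of $P$ has finite memory.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:finite}}

There are $O(g^2)$ accounts. Including the intermediate stages of a round, the vouching game is played on a graph with $n\cdot g!\cdot2^{O(g^2m)}$ vertices. Label each position with the following facts, where they hold:
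\begin{itemize}
\item ``$a$ is hit'' and ``$a$ is in place $j$'', for $a\in A$ and $1\le j\le k$;
\item ``$v\in R_\ell$ and $o_\ell\in K^{(j,\ell)}$'', for each account $(j,\ell)$.
\end{itemize}
The labels seen infinitely often determine the settled accounts, their order, and the set $Z$. It remains to detect overflow.

Let $m=1$, and consider an account with counter $c$. Add one label for ``$c$ is not vouched or has no arc'', and one for ``the arc $(c,1,c)$ is present''. The account overflows iff the first label is seen finitely often and the second infinitely often. This gives an Emerson-Lei game with $O(g^2)$ labels.

For general $m$, a nondeterministic B\"uchi automaton with $O(m)$ states detects overflow of $s$. It reads the pairs $(M_s(v_t),K^s_t)$, guesses a thread, and visits an accepting state after each arc of weight $1$. By~\cite{Pit07}, it can be converted into a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. Take the product of the graph with one such automaton per account, and use their priorities as labels. This gives an Emerson-Lei game with $n\cdot2^{(gm)^{O(1)}}$ vertices and $O(g^2m)$ labels.

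In both cases, the winner for a given set of labels is computed in polynomial time from (W1) and (W2). Now apply Theorem~\ref{thm:EL}. In the second case, the states of the parity automata become part of the memory of the strategy. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

\paragraph{Upper bound.}
Take the product of the graph with the control states of the automaton. Subdivide its edges so that each new vertex executes one operation. An operation is described by a set of arcs, with arcs $(c,0,c)$ for the counters it leaves unchanged. For each occurrence of ``$c$ is bounded'' in the acceptance condition, introduce a sup-gauge with its own copy of all counters. Its output is $c$, and it is read at the ends of transitions. This is a counter game of polynomial size without inf-gauges, so Theorem~\ref{thm:games} applies.

\paragraph{Lower bound.}
EXPTIME equals alternating polynomial space~\cite{CKS81}. Fix an alternating polynomial-space machine all of whose computations halt, and an input word. The game graph stores the control state and the head position. The tape is stored in the counters of a one-state max-automaton, whose operations are determined by auxiliary vertices of the graph.

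There is a clock $z$, incremented on every transition, an output $o$, and a counter $y_{i,b}$ for each cell $i$ and tape symbol $b$. To \emph{write} $b$ in cell $i$, set $y_{i,b}:=0$, and set $y_{i,b'}:=z$ for all $b'\neq b$. Copying is a special case of $\max$.

A \emph{session} starts by writing the initial tape. In each step, the agent claims that the scanned cell $i$ holds some symbol $b$, which executes $o:=y_{i,b}$. A transition for $b$ is then chosen, by the agent in existential states and by the environment in universal ones, and the new symbol is written. Rejecting, or leaving the allotted space, executes $o:=z$ and ends the session. Accepting also ends it, and the environment may end it after any step. A new session then starts. The agent wins iff $o$ is bounded.

If the machine accepts, the agent makes true claims and follows an accepting strategy, so $o$ is always $0$. Otherwise, in each session the environment follows a rejecting strategy until the machine rejects or the agent makes a false claim, and then ends the session. One of these events happens after finitely many steps. It gives $o$ a value that is at least the starting time of the session. Hence $o$ is unbounded. \qed

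\section{Supplement to ``Mixed Formulas''}

\subsection{Proof of Theorem~\ref{thm:mixed}}

Succinct 3SAT is NEXPTIME-complete~\cite[Ch.~20]{Pap94}. An instance is a Boolean circuit that maps each input, viewed as the index of a clause, to the three literals of that clause. The question is whether the conjunction of all the clauses is satisfiable. Literals are strings $\lambda\in\{0,1\}^m$ whose first bit is the sign, and $\bar\lambda$ is the complementary literal. Put $\code(\lambda)=\{(j,\lambda_j):0\le j<m\}$. Note that $\code(\lambda)\subseteq\code(\lambda')$ implies $\lambda=\lambda'$. Let $N$ be the number of gates of the circuit, including its inputs.

\paragraph{The protocol.}
The agent controls the atom $p$, and the environment controls $q$ and $\go$. A trace is divided into \emph{phases}, each starting with $\go$. In the first $N$ steps of a phase, the environment uses $q$ to spell the values of all gates on some input. This presents a clause. In the next $m$ steps, the agent uses $p$ to spell a literal of that clause. The rest of the phase is its \emph{body}, which ends at its first step where $p$ and $q$ are both false.

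Let $\lambda^i$ be the literal of phase $i$. Let $x_i$ and $y_i$ be the numbers of steps in its body at which $p$ and $q$ hold, respectively. Each player can choose its number freely, by holding its atom for that many steps and then releasing it.

\paragraph{The formula.}
For $z\in\{p,q\}$ and $j<N+m$, define
\begin{align*}
\body&=\textstyle\bigwedge_{i<N+m}\neg\Y^i\go, \qquad \fin=\body\land\neg p\land\neg q,\\
z[j]&=\textstyle\neg\go\Since\bigl(z\land\Y^j\go\land\bigwedge_{i<j}\neg\Y^i\go\bigr).
\end{align*}
In the body of a phase, $z[j]$ gives the value of $z$ at step $j$ of that phase. Let $\mathit{clause}$ say that $q[0],\dots,q[N-1]$ respect every gate. Let $\mathit{member}$ say that $p[N],\dots,p[N+m-1]$ spell one of the three output literals. Both are polynomial-size Boolean combinations of the $z[j]$. The rules of the two players are
\begin{align*}
\mathit{Env}&=\bigl(\go\leftrightarrow(\mathit{first}\lor\Y\fin)\bigr)\land(\body\to\mathit{clause}),\\
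\mathit{Ag}&=\body\to\mathit{member}.
\end{align*}
For $e=(j,b)$ with $j<m$ and $b\in\{0,1\}$, let $\mathit{pos}_e$ say that $e\in\code(\lambda)$, and let $\mathit{neg}_e$ say that $e\in\code(\bar\lambda)$, where $\lambda$ is the literal of the current phase. Each of these is $p[N+j]$ or its negation. Put
\begin{align*}
D_e&=\Div(\fin\land\mathit{pos}_e,\ \body\land p\land\mathit{pos}_e),\\
D'_e&=\Div(\fin\land\mathit{neg}_e,\ \body\land q\land\mathit{neg}_e),\\
\Delta&=\textstyle\bigvee_e\neg(D_e\leftrightarrow D'_e),\\
\Psi&=\neg\forall\mathit{Env}\lor\Bigl(\forall\mathit{Ag}\land\bigl((\neg\forall\exists\,\fin\land\exists\forall\neg p)\lor(\forall\exists\,\fin\land\Delta)\bigr)\Bigr).
\end{align*}
The formula $\Psi$ is computable in polynomial time.

Suppose that both players obey their rules and that there are infinitely many phases. Call a literal $\lambda$ \emph{agent-low} if, for some $B$, infinitely many $i$ have $\lambda^i=\lambda$ and $x_i\le B$. Call it \emph{environment-low} if, for some $B$, infinitely many $i$ have $\lambda^i=\bar\lambda$ and $y_i\le B$. The gaps measured by $D_e$ are the $x_i$ with $e\in\code(\lambda^i)$. Since there are finitely many literals, $D_e$ fails iff $e$ is in the code of some agent-low literal. Likewise, $D'_e$ fails iff $e$ is in the code of some environment-low literal. Therefore
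\begin{equation}\label{eq:delta}
\Delta\text{ holds}\quad\text{iff}\quad\bigcup_{\lambda\text{ agent-low}}\code(\lambda)\ \neq\bigcup_{\lambda\text{ environment-low}}\code(\lambda).
\end{equation}

\paragraph{If the instance is satisfiable, the agent enforces $\Psi$.}
Fix a satisfying assignment. In phase $i$, the agent chooses a true literal $\lambda^i$ of the presented clause. It lets $x_i$ be the number of earlier phases whose literal is lexicographically smaller than $\lambda^i$.

If the environment breaks its rule, $\Psi$ holds. If some phase never ends, then $p$ is eventually false forever, and $\Psi$ holds. Otherwise, let $\lambda^*$ be the least literal chosen infinitely often. The numbers played with $\lambda^*$ are bounded, while those played with any other infinitely recurring literal tend to infinity. So $\lambda^*$ is the only agent-low literal. If the two unions in~\eqref{eq:delta} were equal, some environment-low $\lambda$ would satisfy $\code(\lambda)\subseteq\code(\lambda^*)$, and hence $\lambda=\lambda^*$. But then both $\lambda^*$ and its complement would be chosen by the agent, which chooses only true literals. So $\Delta$ holds, and so does $\Psi$.

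\paragraph{If the instance is unsatisfiable, the environment falsifies $\Psi$.}
The environment always obeys its rule. It keeps an assignment $\alpha$, initially arbitrary, and in each phase presents a clause that is false under $\alpha$. If the agent breaks its rule, $\Psi$ fails. Otherwise $\lambda^i$ is false under $\alpha$, and the environment flips one variable of $\alpha$ to make $\lambda^i$ true. It sets $y_i=x_{i'}$, where $i'$ is the latest earlier phase whose literal is the complement of $\lambda^i$. If there is no such phase, it sets $y_i=0$.

If some phase never ends, then $q$ is eventually false forever. So $p$ is eventually true forever, and $\Psi$ fails. Suppose that there are infinitely many phases. For every literal $\lambda$, the phases with literal $\lambda$ and those with literal $\bar\lambda$ alternate. Hence the sequence of the $y_i$ in phases with literal $\bar\lambda$ is the sequence of the $x_i$ in phases with literal $\lambda$, up to one term at either end. The agent-low and environment-low literals thus coincide. By~\eqref{eq:delta}, $\Delta$ fails, and so does $\Psi$. \qed

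\end{document}
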